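# Optimal Rates for Sparse Variational Gaussian Process Regression in $O(NM^2)$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse variational methods summarise a Gaussian process posterior on $N$ observations with $M$ inducing variables, at a cost of $O(NM^2)$. Existing guarantees at this cost bound the KL divergence by a quantity that is linear in the tail of the kernel's spectrum, whereas the known lower bound is quadratic. Reaching the lower bound has so far required the full kernel matrix. We give a randomised algorithm whose KL divergence is quadratic in the tail for every vector of outputs. When the outputs have bounded mean square, it costs $O(NM^2)$ up to logarithms. For Matérn kernels of smoothness $\nu>D/4$ in $D$ dimensions the logarithms disappear, and the divergence vanishes once $M\gg N^{2D/(4\nu+D)}$. This condition is necessary for every choice of inducing variables. If the cost is multiplied by an arbitrarily slowly growing factor, the ratio of our divergence to the smallest possible one tends to one.

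## 1 Introduction

Exact Gaussian process (GP) regression on $N$ observations takes $O(N^3)$ time. The variational method of Titsias [2009] replaces the posterior $\hat P$ by a process $Q$ determined by $M$ inducing variables, and takes $O(NM^2)$ time. The real saving therefore depends on how small $M$ can be while $\mathrm{KL}(Q\|\hat P)$ stays small.

Burt et al. [2019] bounded this divergence in terms of the eigenvalues $\lambda_m$ of the covariance operator. Write $C_r=N\sum_{m>r}\lambda_m$, let $\sigma_n^2$ be the noise variance, and suppose $k(x,x)\le v$. For i.i.d. inputs and inducing points drawn from an $\epsilon$-approximate determinantal point process (DPP), their Theorem 3 gives, with probability at least $1-\delta$,

$$
\mathrm{KL}(Q\|\hat P)\le\frac{(M+1)C_M+2Nv\epsilon}{2\sigma_n^2\delta}\Big(1+\frac{\|y\|^2}{\sigma_n^2}\Big).
$$

Better selection schemes improve the dependence on $M$ [Burt et al., 2020; Chen et al., 2025; Epperly, 2026]. The resulting bounds remain linear in the spectral tail, as they must when the inducing variables are chosen without looking at $y$.

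The lower bound that applies to all inducing variables is quadratic in the small eigenvalues [Burt et al., 2020]. Xun [2026] recently showed that it is attained, up to one extra variable, by exact eigenvectors of the kernel matrix together with the exact weights of the posterior mean. This settles existence, but the construction starts from a solution of the full regression problem.

We show that the quadratic rate is available at the cost of ordinary sparse inference. Our algorithm takes eigenvectors from a Nyström approximation and uses them as weights on all the training values. It then finds the mean by sampling entries of the Nyström residual. The key point is that independent sampling errors in different rows have little effect in the norm that the KL divergence measures.

**Main results.** Let the inputs be i.i.d., let $y$ be arbitrary, and fix $0\le r\le M-3$ and $\epsilon\le1/N$. In time $O\big((N+\|y\|^2/\sigma_n^2)M^2\log^2(1/\epsilon)\big)$ we compute an approximation with $M$ inducing variables such that, with probability at least $1-\delta$,

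$$
\mathrm{KL}(Q\|\hat P)\le\frac1\delta\left(\frac{13\,C_r^2}{(M-r-2)\,\sigma_n^4}+\frac{(Nv\epsilon)^2}{\sigma_n^4}+\epsilon\right),\tag{1}
$$

whenever the right side is below one (Theorem 3). The tail is now squared, $M$ divides instead of multiplying, and $y$ affects only the running time. Theorem 4 shows that for Matérn kernels the rate is optimal, and that the optimal leading constant can also be reached.

Our inducing variables are linear combinations of function values, like the eigenvector features of Burt et al. [2019]. They make prediction more expensive than inducing points do, as we discuss in Section 5.3.

## 2 Background and notation

### 2.1 Gaussian process regression

The model is $f\sim\mathcal{GP}(0,k)$, observed at $X=(x_1,\dots,x_N)$ with independent $\mathcal N(0,\sigma_n^2)$ noise. Dividing $f$ and $y$ by $\sigma_n$ changes no divergence, so **from now on $\sigma_n=1$**.

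Let $K=[k(x_i,x_j)]_{i,j}$, $K_n=K+I$ and $k_{\cdot f}=(k(\cdot,x_1),\dots,k(\cdot,x_N))$. The posterior is

$$
\hat P=\mathcal{GP}\big(k_{\cdot f}\alpha^*,\;k-k_{\cdot f}K_n^{-1}k_{f\cdot}\big),\qquad\alpha^*=K_n^{-1}y.
$$

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|z\|_G^2=z^\top Gz$.

### 2.2 Spectral properties of the covariance matrix

Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $K$, extended by zeros, and put

$$
T_r=\sum_{m>r}a_m,\qquad S_r=\sum_{m>r}a_m^2.
$$

For a priori bounds, the inputs are drawn i.i.d. from a density $p$ on $\mathbb R^D$, and $k$ is continuous with $k(x,x)\le v$. Mercer's theorem then gives $k(x,x')=\sum_m\lambda_m\phi_m(x)\phi_m(x')$ on the support of $p$, with $\lambda_m$ non-increasing and $\phi_m$ orthonormal in $L^2(p)$.

### 2.3 Sparse variational regression

Inducing variables $u=(u_1,\dots,u_M)$ are linear functionals of $f$. The associated variational family consists of the processes in which $u$ has a Gaussian law $q(u)$ and $f$ given $u$ follows the prior.

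Let $Q_{ff}\preceq K$ be the prior covariance of $\mathbb E[f(X)\mid u]$, and put $Q_n=Q_{ff}+I$ and $\psi(x)=x-\log(1+x)$. At the optimal $q(u)$ [Titsias, 2009; Matthews et al., 2016],

$$
2\,\mathrm{KL}(Q\|\hat P)=y^\top(Q_n^{-1}-K_n^{-1})y+\operatorname{Tr}\psi(K)-\operatorname{Tr}\psi(Q_{ff}).\tag{2}
$$

Let $\mathrm{OPT}_M$ be the infimum of the divergence over all sets of $M$ inducing variables, chosen with full knowledge of $X$ and $y$. The first term of (2) is nonnegative, $Q_{ff}$ has rank at most $M$, and $\psi$ increases on $[0,\infty)$. Hence [Burt et al., 2020, Lemma 27]

$$
\mathrm{OPT}_M\ge\frac12\sum_{m>M}\psi(a_m)\ge\frac{S_M}{4(1+a_{M+1})}.\tag{3}
$$

The last step uses $\psi(x)=\int_0^xz/(1+z)\,dz\ge x^2/(2(1+x))$ for $x\ge0$. The same integral gives

$$
\psi(x)\le\frac{x^2}{2(1-\theta)}\qquad\text{for }x\ge-\theta,\quad 0\le\theta<1.\tag{4}
$$

## 3 Bounds on the KL divergence for idealized features

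We first ignore computation. The two lemmas of this section are reused for the algorithm in Section 4.

### 3.1 An exact expression for the divergence

For $\alpha\in\mathbb R^N$ and a symmetric matrix $W$, define

$$
Q_{\alpha,W}=\mathcal{GP}\big(k_{\cdot f}\alpha,\;k-k_{\cdot f}Wk_{f\cdot}\big),\qquad G=K+K^2,\qquad\Xi=G^{1/2}(K_n^{-1}-W)G^{1/2}.
$$

**Lemma 1.** *If $\Xi\succ-I$, then $Q_{\alpha,W}$ is a Gaussian process and*

$$
2\,\mathrm{KL}(Q_{\alpha,W}\|\hat P)=\operatorname{Tr}\psi(\Xi)+\|\alpha-\alpha^*\|_G^2.
$$

*If, in addition, $\alpha$ and the columns of $W$ lie in the span of $w_1,\dots,w_M$, then $Q_{\alpha,W}$ belongs to the variational family with inducing variables $u_m=w_m^\top f(X)$.*

The proof is in Appendix A. When $\Xi\succ-I$ fails, we set the divergence to $\infty$.

The pair $(\alpha,W)$ specifies a member of the variational family without the prior covariance of $u$. This matters because computing that covariance directly would read all of $K$.

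### 3.2 An idealized case

Take $\alpha=\alpha^*$ and $W=\Pi K_n^{-1}$, where $\Pi$ projects onto the $M-1$ leading eigenvectors of $K$. This uses $M$ inducing variables, and the nonzero eigenvalues of $\Xi$ are the nonzero $a_m$ with $m\ge M$. For every $y$, therefore,

$$
\mathrm{KL}(Q_{\alpha,W}\|\hat P)=\frac12\sum_{m\ge M}\psi(a_m)\le\frac{S_{M-1}}4.\tag{5}
$$

This is the construction of Xun [2026, Theorem 3.1].

### 3.3 A priori bounds

Burt et al. [2019] use the inequality $\mathbb E\,T_r\le C_r$. We need a second moment, which one unusual input can inflate. Discarding a single further eigenvalue removes the difficulty.

**Lemma 2.** *Let $r\ge0$ and $n\ge1$. (a) For any inputs, $S_{r+n}\le T_r^2/(4n)$. (b) For i.i.d. inputs, $\mathbb E\,T_{r+1}^2\le C_r^2$.*

*Proof.* For (a),

$$
S_{r+n}\le a_{r+n}T_{r+n}\le\frac{(T_r-T_{r+n})T_{r+n}}n\le\frac{T_r^2}{4n}.
$$

For (b), let $K'_{ij}=\sum_{m>r}\lambda_m\phi_m(x_i)\phi_m(x_j)$. Its diagonal entries $z_i$ are independent and nonnegative, with mean $C_r/N$. Since $K'\succeq0$ and $K-K'$ has rank at most $r$, Weyl's inequality gives

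$$
T_{r+1}\le\operatorname{Tr}K'-\|K'\|\le\sum_iz_i-\max_iz_i.
$$

It follows that

$$
T_{r+1}^2\le\Big(\sum_iz_i\Big)\Big(\sum_iz_i-\max_iz_i\Big)\le\sum_{i\ne j}z_iz_j.
$$

The last sum has expectation at most $C_r^2$. ∎

Combining the two parts gives

$$
\mathbb E\,S_{M-1}\le\frac{C_r^2}{4(M-r-2)}\qquad(0\le r\le M-3).\tag{6}
$$

With (5) and Markov's inequality, this proves our first a priori bound.

**Theorem 1.** *Let the inputs be i.i.d. and let $0\le r\le M-3$. With probability at least $1-\delta$, simultaneously for all $y$, the features of Section 3.2 give*

$$
\mathrm{KL}(Q\|\hat P)\le\frac{C_r^2}{16\,\delta\,(M-r-2)}.
$$

## 4 Bounds for computable features

We now obtain the same rate without the eigenvectors of $K$ and without any exact product of $K$ with a dense vector.

> **Algorithm 1.** *Input:* $X$, $y$, $k$, an integer $M\ge3$, an even integer $L\ge2$, and $\epsilon\in(0,1)$.
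>
> **1. Pivots.** Run $L$ steps of randomly pivoted Cholesky [Chen et al., 2025]. Starting from $R_0=K$, draw $i$ with probability proportional to $[R_j]_{ii}$ and set
> $$R_{j+1}=R_j-R_je_ie_i^\top R_j/[R_j]_{ii}.$$
> A zero residual is left unchanged. Store only the factor $F$, with at most $L$ columns, for which $R_L=K-FF^\top$. Put $Q_{ff}=FF^\top$, $Q_n=Q_{ff}+I$ and $R=R_L$.
>
> **2. Covariance.** Let $\Pi$ project onto the $M-1$ leading eigenvectors of $Q_{ff}$, or onto its range if its rank is smaller. Set $W=\Pi Q_n^{-1}$, stored in factored form.
>
> **3. Mean.** If $\operatorname{Tr}R>L$, return $Q_{0,W}$. Otherwise set
> $$h_i=[I-Q_n^{-1}]_{ii}+R_{ii},\qquad J=\lceil\log_2(2+\|y\|^2/\epsilon)\rceil,\qquad\alpha_0=0.$$
> For $j=0,\dots,J-1$:
>
> - For each row $i$, draw $b_{ji}=1+\lfloor2^{j+1-J}\|y\|^2h_i\rfloor$ column indices $l$, with probabilities $\alpha_{j,l}^2/\|\alpha_j\|^2$. All draws are independent.
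> - Let $\eta_{j,i}$ be the average of $R_{il}\|\alpha_j\|^2/\alpha_{j,l}$ over the draws for row $i$. If $\alpha_j=0$, make no draws and take $\eta_j=0$.
> - Set $\alpha_{j+1}=Q_n^{-1}(y-\eta_j)$.
>
> *Return* $Q=Q_{\alpha_J,W}$.

The pivots are only a computational device, and in the analysis of the algorithm $Q_{ff}$ and $Q_n$ refer to them. The inducing variables are given by $\alpha_J$ and the at most $M-1$ retained eigenvectors.

### 4.1 The three sources of error

Write $t_j=\operatorname{Tr}R_j$ and $\rho=\|R\|_F$. In this subsection $X$ and $y$ are fixed, and expectations are over the algorithm's random choices. The first lemma is a second-moment variant of the argument of Chen et al. [2025].

**Lemma 3.** *For $j\ge0$ and $n,r\ge1$,*

$$
\mathbb E\,t_{j+n}^2\le4T_r^2+e^{-n/(4r)}\,\mathbb E\,t_j^2,\qquad\mathbb E\|R_{j+n}\|_F^2\le\frac{\mathbb E\,t_j^2}n.
$$

The next two lemmas show that each of the remaining steps costs a multiple of $\rho^2$. By contrast, the usual bounds for inducing points involve the trace $t_L$.

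**Lemma 4.** *Suppose $\rho\le1/4$, and put $\beta=\sqrt{S_{M-1}}+\rho$. Then $\Xi\succ-I$ and*

$$
\operatorname{Tr}\psi(\Xi)\le\frac{\beta^2(1+\beta)^2+\rho^2(1+\rho)^2}{2(1-\rho-\rho^2)}.
$$

**Lemma 5.** *Conditionally on any pivots with $\rho\le1/4$ and $t_L\le L$,*

$$
\mathbb E\|\alpha_J-\alpha^*\|_G^2\le28\rho^2+\epsilon.
$$

The proofs are in Appendices B–D. In Lemma 5, the sampling error in row $i$ is weighted by the $i$th diagonal entry of $Q_n^{-1}GQ_n^{-1}$. These $N$ weights sum to only $O(L)$, which is why few samples suffice.

**Theorem 2.** *For every $X$ and $y$, the output of Algorithm 1 satisfies*

$$
\mathbb E\min\{\mathrm{KL}(Q\|\hat P),1\}\le16S_{M-1}+\frac{36}L\,\mathbb E\,t_{L/2}^2+\epsilon.
$$

*The algorithm always uses $O\big((N+\|y\|^2)L^2+JNL\big)$ arithmetic operations, $O\big((N+\|y\|^2)L+JN\big)$ kernel evaluations and $O(NL)$ memory.*

We work in exact arithmetic and count an $L\times L$ eigendecomposition as $O(L^3)$ operations.

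*Proof.* Condition on the pivots. Suppose first that $\rho\le1/4$, $S_{M-1}\le1/16$ and $t_L\le L$. Then $\beta\le1/2$ and $\beta^2\le2S_{M-1}+2\rho^2$, so Lemma 4 gives

$$
\operatorname{Tr}\psi(\Xi)\le\tfrac8{11}\Big(\tfrac92S_{M-1}+\tfrac{97}{16}\rho^2\Big)\le4S_{M-1}+6\rho^2.
$$

By Lemmas 1 and 5, the conditional expectation of the divergence is at most $2S_{M-1}+17\rho^2+\epsilon/2$.

If any of the three conditions fails, then $1\le16S_{M-1}+16\rho^2+t_L^2/L^2$. Covering both cases and averaging over the pivots,

$$
\mathbb E\min\{\mathrm{KL}(Q\|\hat P),1\}\le16S_{M-1}+17\,\mathbb E\rho^2+\mathbb E\,t_L^2/L^2+\epsilon.
$$

Lemma 3 gives $\mathbb E\rho^2\le2\,\mathbb E\,t_{L/2}^2/L$, and $t_L\le t_{L/2}$. The bound follows.

Step 1 reads the diagonal and at most $L$ columns of $K$. That step, a thin singular value decomposition of $F$, and the computation of the $h_i$ take $O(NL^2)$ operations.

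The loop runs only if $t_L\le L$. Since $I-Q_n^{-1}\preceq I$ has rank at most $L$, we then have $\sum_ih_i\le2L$, and so

$$
\sum_{j,i}b_{ji}\le JN+4\|y\|^2L.
$$

Each sampled entry of $R$ takes one kernel evaluation and $O(L)$ operations. Each round also applies $Q_n^{-1}$ in $O(NL)$ operations, and builds an alias table for constant-time sampling in $O(N)$ operations. ∎

### 4.2 A priori bounds for computable features

From here on, $y$ may depend on $X$ in any way, provided that the data are independent of the algorithm's random numbers.

**Theorem 3.** *Suppose $N\ge3$ inputs are drawn i.i.d. and $k(x,x)\le v$. Let $0<\epsilon\le1/N$, and run Algorithm 1 with $L=2\lceil8M\log(1/\epsilon)\rceil$. For every $0\le r\le M-3$,*

$$
\mathbb E\min\{\mathrm{KL}(Q\|\hat P),1\}\le\frac{13\,C_r^2}{M-r-2}+(Nv\epsilon)^2+\epsilon.
$$

*The running time is $O\big((N+\|y\|^2)M^2\log^2(1/\epsilon)\big)$. In particular, (1) holds.*

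*Proof.* Apply the first part of Lemma 3 with $j=0$, $n=L/2$, and $r+1$ in place of $r$. Since $t_0\le Nv$, Lemma 2(b) gives

$$
\mathbb E\,t_{L/2}^2\le4C_r^2+(Nv\epsilon)^2.
$$

Insert this and (6) into Theorem 2. As $L\ge16M$, the result is at most

$$
\frac{4C_r^2}{M-r-2}+\frac{9C_r^2}M+\frac{9(Nv\epsilon)^2}{4M}+\epsilon,
$$

which implies the stated bound.

For the running time, $\epsilon\le1/N$ gives $J=O\big(\log(1/\epsilon)+\|y\|^2/N\big)$, so the term $JNL$ is absorbed. Markov's inequality and restoring $\sigma_n$ give (1). ∎

## 5 Consequences of Theorems 2 and 3

### 5.1 Exponential and polynomial spectra

For the squared exponential kernel with one-dimensional Gaussian inputs, $C_r$ is a constant multiple of $NB^r$ for some $B<1$ [Burt et al., 2019, Section 3.6]. Fix $\gamma,\delta>0$, take $r=M-3$, and let $\epsilon$ be a sufficiently high inverse power of $N$. Theorem 3 gives $\mathrm{KL}(Q\|\hat P)\le N^{-\gamma}$ with probability at least $1-\delta$ for

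$$
M=\frac{(1+\gamma/2)\log N}{\log(1/B)}+O(1).
$$

The corresponding coefficient in Burt et al. [2019] is $3+\gamma$.

For polynomial spectra the gain is a power of $N$, and the logarithmic oversampling of pivots is unnecessary.

**Corollary 1.** *Suppose $k(x,x)\le v$ and, for some $s>1$, $\mathbb E\,T_r^2=O(N^2r^{2-2s})$ uniformly in $N$ and $r\ge1$. This holds for i.i.d. inputs if $\lambda_m=O(m^{-s})$. For $3\le M\le N$, $L=2M$ and $\epsilon=N^{-2s}$,*

$$
\mathbb E\min\{\mathrm{KL}(Q\|\hat P),1\}=O(N^2M^{1-2s}).
$$

*If $\|y\|^2=O(N)$, the running time is $O(NM^2+NM\log N)$.*

*Proof.* The sufficient condition follows from Lemma 2(b).

Let $c=\lceil4(2s-1)\log2\rceil$ and $\theta_i=\mathbb E\,t_{c(2^i-1)}^2$. Lemma 3 with $r=2^i$ and $n=c2^i$ gives

$$
\theta_{i+1}\le O\big(N^22^{i(2-2s)}\big)+2^{1-2s}\theta_i.
$$

Thus $\bar\theta_i=\theta_iN^{-2}2^{i(2s-2)}$ satisfies $\bar\theta_{i+1}\le O(1)+\bar\theta_i/2$ and $\bar\theta_0\le v^2$, so it is bounded. Since $t_j$ is non-increasing,

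$$
\mathbb E\,t_j^2=O(N^2j^{2-2s})\qquad(j\ge1).\tag{7}
$$

Lemma 2(a) with $r=\lfloor(M-1)/2\rfloor$ gives $\mathbb E\,S_{M-1}=O(N^2M^{1-2s})$. Now apply Theorem 2. ∎

### 5.2 Matérn kernels

A Matérn kernel of smoothness $\nu$ on $\mathbb R^D$ has spectral density comparable to $(1+\|\omega\|^2)^{-\nu-D/2}$. Put

$$
s=1+2\nu/D,\qquad M_*=N^{2D/(4\nu+D)}.
$$

Constants below may depend on the kernel and the input distribution.

**Lemma 6.** *(a) For any inputs in a fixed bounded set, $T_r=O(Nr^{1-s})$ for $r\ge1$. (b) If the inputs are i.i.d. from a density bounded away from zero on some cube, there is $c>0$ such that, for each $m\le N$, $a_m\ge cNm^{-s}$ with probability $1-O(m/N)$.*

The proof, by standard approximation arguments, is in Appendix E.

**Theorem 4.** *Let $k$ be a Matérn kernel with $\nu>D/4$. Let the inputs be i.i.d. from a density that has bounded support and is bounded away from zero on some cube. Suppose $\|y\|^2=O(N)$, take $\epsilon=N^{-2s}$, and let $N\to\infty$.*

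1. *If $M=O(M_*)$, there is $c>0$ such that $\mathrm{OPT}_M\ge c$ with probability tending to one.*
2. *If $M/M_*\to\infty$ and $M=o(N)$, then Algorithm 1 with $L=2M$ runs in $O(NM^2)$ time. Both its divergence and $\mathrm{OPT}_M$ have exact order $N^2M^{-(4\nu+D)/D}$ in probability, and so tend to zero.*
3. *For $M$ as in part 2, if instead $L/M\to\infty$, however slowly, then the running time is $O(NL^2)$ and*
$$
\frac{\mathrm{KL}(Q\|\hat P)}{\mathrm{OPT}_M}\to1\quad\text{in probability.}
$$

*Proof.* Write $\Gamma=N^2M^{1-2s}=(M_*/M)^{2s-1}$. If $N^{1/s}\le M=o(N)$, then (3) and Lemma 6(b) give, with probability tending to one,

$$
\mathrm{OPT}_M\ge\tfrac12M\,\psi\big(cN(2M)^{-s}\big)\ge c'\Gamma.\tag{8}
$$

We have $N^{1/s}\le M_*=o(N)$, and $\mathrm{OPT}_M$ is non-increasing in $M$. Applying (8) at a fixed multiple of $M_*$ proves part 1.

By Lemma 1, $\mathrm{OPT}_M\le\mathrm{KL}(Q\|\hat P)$. Part 2 then follows from (8), Lemma 6(a) and Corollary 1.

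For part 3, (7) and Lemma 3 give $\mathbb E\rho^2=O(N^2L^{1-2s})=o(\Gamma)$ and $\Pr(t_L>L)\to0$. Lemmas 2(a) and 6(a) give $S_{M-1}=O(\Gamma)$, which tends to zero. Also $\epsilon=o(\Gamma)$. Lemmas 1, 4 and 5 therefore yield

$$
\mathrm{KL}(Q\|\hat P)\le\tfrac14S_{M-1}+o_P(\Gamma).
$$

Next, $a_M\le2T_{\lfloor M/2\rfloor}/M=O(NM^{-s})$, so $a_M^2=O(\Gamma/M)$. By (3),

$$
\mathrm{OPT}_M\ge\frac{S_{M-1}-a_M^2}{4(1+a_M)}=\tfrac14S_{M-1}-o(\Gamma).
$$

The divergence thus exceeds $\mathrm{OPT}_M$ by $o_P(\Gamma)$, and (8) completes the proof. ∎

The condition $\nu>D/4$ cannot be weakened. If $\nu\le D/4$ and $M=o(N)$, then (8) at $\max\{M,\lceil N^{1/s}\rceil\}$ shows that $\mathrm{OPT}_M\to\infty$ in probability.

**Table 1.** Sufficient growth of $M$ for a vanishing divergence with Matérn kernels, up to logarithmic or slowly growing factors. "Any" means $\|y\|^2=O(N)$. The last two columns take $\nu=3/2$ and $D=1$. The DPP rows require $2\nu>D$ and omit the cost of sampling.

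| Inducing variables | Outputs | Exponent of $N$ in $M$ | $M$ | Time |
|---|---|---|---|---|
| DPP points [Burt et al., 2019] | any | $2D/(2\nu-D)$ | $N$ | $N^3$ |
| DPP points [Burt et al., 2019] | from the prior | $D/(2\nu-D)$ | $N^{1/2}$ | $N^2$ |
| Leverage score points [Burt et al., 2020] | any | $2D/(2\nu+D)$ | $N^{1/2}$ | $N^2$ |
| Points with near-optimal trace error [Chen et al., 2025] | from the prior | $D/(2\nu)$ | $N^{1/3}$ | $N^{5/3}$ |
| Exact features [Xun, 2026], with Lemma 6 | any | $2D/(4\nu+D)$ | $N^{2/7}$ | $N^2$ to read $K$ |
| **Algorithm 1** | **any** | $2D/(4\nu+D)$ | $N^{2/7}$ | $N^{11/7}$ |

**Remark 1.** No rule that ignores $y$ can improve the exponents in the third and fourth rows, in expected divergence. For $y$ drawn from the prior, Lemma 2 of Burt et al. [2019] gives

$$
\mathbb E_y\,\mathrm{KL}\ge\tfrac12\operatorname{Tr}(K-Q_{ff})\ge\tfrac12Ma_{2M}.
$$

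Alternatively, draw $y$ uniformly from the sphere of radius $\sqrt N$ in the span of the $2M$ leading eigenvectors of $K$. This span meets $\ker Q_{ff}$ in at least $M$ dimensions, so (2) gives $\mathbb E_y\,\mathrm{KL}\ge Na_{2M}/(4(1+a_{2M}))$. For $M=o(N)$, Lemma 6(b) turns these two bounds into the requirements $M\gg N^{D/(2\nu)}$ and $M\gg N^{2D/(2\nu+D)}$.

### 5.3 Computational complexity

Under the assumptions of Theorem 4, a vanishing divergence costs $N^{1+4D/(4\nu+D)}$ operations, up to a slowly growing factor. This is subquadratic when $\nu>3D/4$. Leverage score sampling is subquadratic for arbitrary outputs when $\nu>3D/2$.

These counts cover the construction of $Q$. Each prediction then takes $O(N)$ operations for the mean and $O(NM)$ for the variance, as it does for eigenvector features. Algorithm 1 also does not evaluate the evidence lower bound, whose direct computation for these features takes $O(N^2M)$ operations.

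**Remark 2.** If these costs matter more than training time, any $L$ inducing points $Z$ can be compressed instead. Let $q^*$ be the optimal law of $f(Z)$, with divergence $\mathrm{KL}_Z$. Any other law $q$ has divergence $\mathrm{KL}_Z+\mathrm{KL}(q\|q^*)$. Moreover, $q^*$ is the exact posterior under the Nyström kernel, whose Gram matrix is at most $K$. Applying (5) to that kernel gives, in $O(NL^2)$ time, $M$ linear combinations of $f(Z)$ with divergence at most $\mathrm{KL}_Z+S_{M-1}/4$. Predictions then cost $O(LM)$.

### 5.4 Pointwise approximate posterior

By Proposition 1 of Burt et al. [2019], $2\,\mathrm{KL}(Q\|\hat P)\le\gamma\le1/5$ has two consequences at every input. The two means differ by at most $\sqrt\gamma$ posterior standard deviations, and the ratio of the variances is within $\sqrt{3\gamma}$ of one. In part 2 of Theorem 4, both errors are therefore $O_P\big(NM^{-(4\nu+D)/(2D)}\big)$, uniformly over test inputs.

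## 6 Related work

The closest results are the lower bound (3) of Burt et al. [2020] and the existence result (5) of Xun [2026], who notes that the additional variable may require a full linear solve. Our contribution is to attain that accuracy within the budget of sparse inference, with a priori bounds and a sharp Matérn threshold. Optimal low-rank updates of a prior covariance were studied earlier by Spantini et al. [2015].

Several ingredients of the algorithm have precedents. Williams and Seeger [2001] combine a Nyström inverse with exact cross-covariances, and the resulting gain in order resembles that of iterated Galerkin methods [Sloan, 1976]. Step 3 combines Nyström preconditioning [Cutajar et al., 2016], Monte Carlo iteration for linear systems [Halton, 1962] and entrywise sampling of kernel matrices [Achlioptas et al., 2001]. Epperly [2026] gives a finer analysis of randomly pivoted Cholesky than we need.

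Cheng and Boots [2017] use separate bases for the mean and covariance. Artemev et al. [2021] and Wenger et al. [2022] obtain dense mean weights by iterative solves, and the latter also use processes of the form $Q_{\alpha,W}$. Their conjugate gradient steps multiply by the full kernel matrix. Titsias [2025] and Bui et al. [2025] tighten the variational bound by enlarging the family, whereas we stay within the original one.

## 7 Conclusion

The KL divergence of sparse variational regression can be made quadratic in the spectral tail, and free of the outputs, at essentially the usual training cost. For Matérn kernels, $M\gg N^{2D/(4\nu+D)}$ is necessary and sufficient for convergence, and the best possible divergence can be approached using only sampled entries of the kernel matrix. It remains open whether the same accuracy and training cost are compatible with $O(M^2)$ predictions for general kernels.

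## A Proof of Lemma 1

Under the prior, write $f(X)=K^{1/2}\xi$ with $\xi\sim\mathcal N(0,I_N)$. If $K$ is singular, take the component of $\xi$ in $\ker K$ to be independent of $f$. Then

$$
f(\cdot)=c(\cdot)^\top\xi+f_\perp(\cdot),\qquad k_{\cdot f}=c(\cdot)^\top K^{1/2},
$$

where $c(x)=\operatorname{cov}(\xi,f(x))$ and $f_\perp$ is independent of $\xi$.

Put $\Sigma=I-K^{1/2}WK^{1/2}$. Since $G^{1/2}K_n^{-1}G^{1/2}=K$,

$$
K_n^{1/2}\Sigma K_n^{1/2}=I+K-G^{1/2}WG^{1/2}=I+\Xi.
$$

Hence $\Sigma\succ0$. Replacing the law of $\xi$ by $\mathcal N(K^{1/2}\alpha,\Sigma)$ produces $Q_{\alpha,W}$. Replacing it by $\mathcal N(K^{1/2}\alpha^*,K_n^{-1})$ produces $\hat P$.

Under both laws, the component of $\xi$ in $\ker K$ is an independent standard normal vector, and the other component is a function of $f$. The divergence between the processes therefore equals that between the two laws of $\xi$. By the Gaussian formula, twice this divergence is

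$$
\operatorname{Tr}\Xi-\log\det(I+\Xi)+(\alpha-\alpha^*)^\top K^{1/2}K_nK^{1/2}(\alpha-\alpha^*),
$$

as claimed.

For the last assertion, let $V$ be the span of the vectors $K^{1/2}w_m$. Knowing $u$ is equivalent to knowing the projection of $\xi$ onto $V$. Both $K^{1/2}\alpha$ and the range of the symmetric matrix $\Sigma-I$ lie in $V$. Under $Q_{\alpha,W}$, the projection of $\xi$ onto $V^\perp$ is thus still standard normal and independent of $u$. So $f$ given $u$ has its prior law. ∎

## B Proof of Lemma 3

The residuals satisfy $0\preceq R_{j+1}\preceq R_j\preceq K$. Pivot $i$ has probability $[R_j]_{ii}/t_j$ and reduces the trace by $[R_j^2]_{ii}/[R_j]_{ii}$. Rows with a zero diagonal entry vanish, so

$$
t_j\,\mathbb E[t_j-t_{j+1}\mid R_j]=\|R_j\|_F^2.
$$

Since $t_{j+1}^2\le t_jt_{j+1}$,

$$
\mathbb E[t_{j+1}^2\mid R_j]\le t_j^2-\|R_j\|_F^2.\tag{9}
$$

Summing (9) over $n$ steps, and using that $\|R_j\|_F$ is non-increasing, proves the second inequality.

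Because $R_j\preceq K$, the $r$ largest eigenvalues of $R_j$ sum to at least $t_j-T_r$. If $t_j>2T_r$, Cauchy–Schwarz gives $\|R_j\|_F^2\ge t_j^2/(4r)$.

Let $V_j=t_j^2\mathbf 1\{t_j>2T_r\}$. As $t_j$ is non-increasing, (9) yields $\mathbb EV_{j+1}\le(1-1/(4r))\,\mathbb EV_j$. The first inequality follows from $t_{j+n}^2\le4T_r^2+V_{j+n}$. ∎

## C Proof of Lemma 4

Let $\Pi^\perp=I-\Pi$, which commutes with $Q_n$. Then $\Xi=\Xi_1-\Xi_2$, where

$$
\Xi_1=G^{1/2}\Pi^\perp Q_n^{-1}G^{1/2}\succeq0,\qquad\Xi_2=G^{1/2}(Q_n^{-1}-K_n^{-1})G^{1/2}\succeq0.
$$

The ordered eigenvalues of $Q_{ff}$ are at most those of $K$, so

$$
\|K\Pi^\perp\|_F\le\|Q_{ff}\Pi^\perp\|_F+\rho\le\beta.
$$

Since $\Pi^\perp Q_n^{-1}\preceq\Pi^\perp$,

$$
\|\Xi_1\|_F\le\|G^{1/2}\Pi^\perp G^{1/2}\|_F=\|\Pi^\perp(K+K^2)\Pi^\perp\|_F\le\beta+\beta^2.
$$

For $\Xi_2$, expanding $K_n=Q_n+R$ gives

$$
K_n(Q_n^{-1}-K_n^{-1})K_n=R+RQ_n^{-1}R.
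$$

As $\|G^{1/2}K_n^{-1}\|\le1$, it follows that $\|\Xi_2\|_F\le\rho+\rho^2$. In particular, $\Xi\succeq-(\rho+\rho^2)I\succ-I$.

Finally, $\operatorname{Tr}(\Xi_1\Xi_2)\ge0$ implies $\|\Xi\|_F^2\le\|\Xi_1\|_F^2+\|\Xi_2\|_F^2$. Apply (4) with $\theta=\rho+\rho^2$ to each eigenvalue of $\Xi$. ∎

## D Proof of Lemma 5

Let $\zeta_j=\eta_j-R\alpha_j$. Given the past, one draw for row $i$ has mean $[R\alpha_j]_i$ and second moment at most $\|\alpha_j\|^2[R^2]_{ii}$. The coordinates of $\zeta_j$ are therefore conditionally independent and centred, with

$$
\mathbb E[\zeta_{j,i}^2\mid\alpha_j]\le\|\alpha_j\|^2[R^2]_{ii}/b_{ji}.\tag{10}
$$

Note that $\sum_i[R^2]_{ii}=\rho^2$.

**Size of the iterates.** From $\|Q_n^{-1}\|\le1$, $b_{ji}\ge1$ and (10),

$$
\mathbb E\big[\|\alpha_{j+1}\|^2\mid\alpha_j\big]\le(\|y\|+\rho\|\alpha_j\|)^2+\rho^2\|\alpha_j\|^2.
$$

Since $(1+\sqrt2/4)^2+1/8<2$, Minkowski's inequality and induction from $\alpha_0=0$ give

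$$
\mathbb E\|\alpha_j\|^2\le2\|y\|^2\qquad\text{for all }j.\tag{11}
$$

**Contraction.** We have $G\preceq K_n^2$ and $\|K_nQ_n^{-1}\|=\|I+RQ_n^{-1}\|\le1+\rho$. Also $R^2\preceq\rho R\preceq\rho G$. For every vector $z$, therefore,

$$
\|Q_n^{-1}Rz\|_G^2\le(1+\rho)^2\|Rz\|^2\le\rho(1+\rho)^2\|z\|_G^2\le\tfrac{25}{64}\|z\|_G^2.\tag{12}
$$

**Sampling error.** Put $H=I-Q_n^{-1}$, so that $0\preceq H\preceq I$. From $K^2\preceq2Q_{ff}^2+2R^2$ and $R^2\preceq R/4$, we obtain

$$
G\preceq2(Q_{ff}+Q_{ff}^2)+\tfrac32R.
$$

Moreover, $Q_n^{-1}(Q_{ff}+Q_{ff}^2)Q_n^{-1}=H$, and

$$
Q_n^{-1}RQ_n^{-1}=(I-H)R(I-H)\preceq2R+2HRH\preceq2R+\tfrac12H.
$$

Hence $Q_n^{-1}GQ_n^{-1}\preceq3(H+R)$, and its $i$th diagonal entry is at most $3h_i$.

By conditional independence, only these diagonal entries contribute to $\mathbb E\|Q_n^{-1}\zeta_j\|_G^2$. Using (10), (11) and $b_{ji}\ge2^{j+1-J}\|y\|^2h_i$,

$$
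\mathbb E\|Q_n^{-1}\zeta_j\|_G^2\le6\sum_i\frac{\|y\|^2h_i}{b_{ji}}[R^2]_{ii}\le6\cdot2^{J-1-j}\rho^2.\tag{13}
$$

**Summing the errors.** Since $\alpha^*=Q_n^{-1}(y-R\alpha^*)$,

$$
\alpha_{j+1}-\alpha^*=-Q_n^{-1}R(\alpha_j-\alpha^*)-Q_n^{-1}\zeta_j.
$$

The cross term between the two summands has mean zero. Writing $\Delta_j=\mathbb E\|\alpha_j-\alpha^*\|_G^2$, (12) and (13) give

$$
\Delta_{j+1}\le\tfrac{25}{64}\Delta_j+6\cdot2^{J-1-j}\rho^2.
$$

Finally, $\Delta_0=y^\top KK_n^{-1}y\le\|y\|^2$, so

$$
\Delta_J\le2^{-J}\|y\|^2+6\rho^2\sum_{n\ge0}\big(\tfrac{25}{32}\big)^n\le\epsilon+28\rho^2.\qquad∎
$$

## E Proof of Lemma 6

### E.1 Upper bound

Enclose the bounded set in a cube, and divide it into $n^D$ cells of side $h\asymp1/n$. Fix an integer $q>\nu$. On each cell, let $\mathcal I$ be tensor-product polynomial interpolation on a rescaled copy of a fixed grid of $q^D$ nodes.

This operator reproduces polynomials of total degree below $q$, and its norm on continuous functions does not depend on $h$. By Taylor's theorem, its error on $x\mapsto e^{\mathrm i\omega^\top x}$ is $O(\min\{1,(h\|\omega\|)^q\})$. The spectral representation of $k$ then gives

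$$
\operatorname{Var}\big(f(x)-\mathcal If(x)\big)=O\Big(\int\min\{1,(h\|\omega\|)^{2q}\}\,\|\omega\|^{-2\nu-D}\,d\omega\Big)=O(h^{2\nu}).
$$

Conditioning on the values at all the nodes can only reduce this error. It subtracts from $K$ a positive semidefinite matrix of rank at most $(qn)^D$, and leaves a positive semidefinite residual of trace $O(Nn^{-2\nu})$. Thus $T_{(qn)^D}=O(Nn^{-2\nu})$. Monotonicity of $T_r$, together with $T_r\le Nv$ for $r<q^D$, proves (a).

### E.2 Lower bound

The reproducing kernel Hilbert space of $k$ is the Sobolev space $H^\tau(\mathbb R^D)$, where $\tau=\nu+D/2$, and its norm $\|\cdot\|_k$ is equivalent to the Sobolev norm [Wendland, 2005, Corollary 10.13]. On this space, the operator $\sum_ik(x_i,\cdot)\otimes k(x_i,\cdot)$ has the same nonzero eigenvalues as $K$. For every $m$-dimensional subspace $V$, the min–max principle therefore gives

$$
a_m\ge\min_{0\ne g\in V}\frac{\sum_ig(x_i)^2}{\|g\|_k^2}.\tag{14}
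$$

Divide the cube on which the density is bounded below into $n^D$ cells, with $n=\lceil(2m)^{1/D}\rceil$. Their side length is $h\asymp m^{-1/D}$. Let $\chi_j$ be a rescaled copy of a fixed smooth function, supported inside cell $j$ and equal to one on the concentric cube of side $h/2$.

For $g=\sum_jz_j\chi_j$, disjointness of the supports gives $\|g\|_{H^q}^2=O(h^{D-2q}\|z\|^2)$ for each integer $q\ge0$. Hölder's inequality in the Fourier domain extends this to $q=\tau$. Hence

$$
\|g\|_k^2=O(m^{s-1}\|z\|^2).
$$

The number of inputs in each inner cube is binomial with mean at least $c_0N/m$, for some $c_0>0$. By Chebyshev's inequality, it falls below $c_0N/(2m)$ with probability $O(m/N)$. By Markov's inequality, with probability $1-O(m/N)$ this happens in at most half of the cells.

On that event at least $m$ cells remain. On the span of $m$ of their functions $\chi_j$, we have $\sum_ig(x_i)^2\ge c_0N\|z\|^2/(2m)$. Substituting in (14) gives $a_m\ge cNm^{-s}$. ∎
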